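\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{A contour-integral proof of stable sparse recovery\\ from random sinusoidal features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse vector can be reconstructed from noisy sinusoids of its random projections. Soltani and Hegde showed that a matched filter followed by CoSaMP does this with only a logarithmic factor more samples than linear sparse recovery needs. Their proof rests on an analysis of the matched filter by chaining, in which the random sampling and the noise are treated separately.

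We replace that analysis by one application of Cauchy's integral formula. The exponential of the filter output is an entire function of the frequency, so a Chernoff bound at individual complex frequencies controls all real frequencies at once. The proof is self-contained and gives the same sample complexity for the same algorithm at every noise level. It also covers real sine features, whose analysis the original paper left open.
\end{abstract}

\section{Introduction}

\subsection{Setup}

The random features of Rahimi and Recht~\cite{RR} represent a vector $x\in\R^n$ by the numbers $\exp(i(Ax)_j)$, $j=1,\dots,m$, for a random matrix $A$. Soltani and Hegde~\cite{SH} asked whether an $s$-sparse vector can be recovered from a noisy copy of this representation. They took $A=DB$, where $B$ is a $q\times n$ Gaussian matrix and $D$ is a stack of $k$ random diagonal matrices. Each entry of $Bx$ is then the frequency of a tone observed at $k$ random times. Their algorithm, MF-Sparse, estimates these frequencies with a matched filter and passes the estimates to CoSaMP~\cite{NT}.

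Suppose that $\|x\|_2\le R$ and that the noise has variance $\sigma^2$. The main theorem of their paper~\cite[Theorem 2.1]{SH} says that
\begin{equation}\label{eq:rates}
k=\mathcal O\Big((1+\sigma^2)\log\frac{Rq}{\varepsilon\delta}\Big),\qquad q=\mathcal O\Big(s\log\frac ns\Big)
\end{equation}
suffice for error $\mathcal O(\varepsilon)$ with probability exceeding $1-\delta$.

\subsection{Contributions}

We give an elementary proof of this result (Theorem~\ref{thm:main}). The simplification is in Lemma~\ref{lem:tone}, which analyzes the noisy matched filter using only Hoeffding's lemma and Cauchy's formula. We also include short versions of the known arguments for the second stage, so that no estimation or recovery guarantee is taken on trust.

Our statement makes two points explicit. First, the range $[-T,T]$ of the entries of $D$ is fixed in~\cite{SH} only during the proof, where $T$ has order $\sqrt q/\varepsilon$. We use the same choice. Second, that proof does not count the probability, exponentially small in $q$, of drawing a bad matrix $B$. We prove the guarantee for every $\delta$ given a good $B$, and for $\delta\ge\exp(-cq)$ when the draw of $B$ is counted. Nothing is lost here: Section~\ref{sec:range} shows that the latter assertion is false for $\delta<\exp(-c'q)$, with a larger constant $c'$.

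\subsection{Techniques}

The mean output of the matched filter is a sinc function centered at the true frequency. At any one frequency, the deviation $G(v)$ from this mean is a sum of independent terms and is easy to bound. The difficulty is to exclude a false peak anywhere in a continuum of frequencies.

We use the fact that $\exp(\lambda G)$ is entire. Cauchy's formula bounds its maximum on the search interval by an integral of $|\exp(\lambda G)|=\exp(\re \lambda G)$ over a \emph{fixed} contour. Expectation passes through the integral and leaves an ordinary moment generating function. If the contour stays at distance $1/(2T)$ from the interval, the summands grow by a factor of at most $2$. Uniformity therefore costs only the length of the contour, measured in units of $1/T$.

\subsection{Comparison with prior work}

The proof in~\cite{SH} obtains its first stage from Corollary 8 of Eftekhari, Romberg and Wakin~\cite{ERW}, and the sequel~\cite{SH2} invokes the theorem of~\cite{SH}. The analysis in~\cite{ERW} rests on four theorems. Two adapt Dudley's chaining argument to bound the expected suprema of the sampling error and of the noise, and two more supply the corresponding tail bounds. That analysis covers general templates. For the pure tones needed here, Lemma~\ref{lem:tone} replaces all of it.

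Without noise, $G/k$ is the error of a random Fourier feature approximation. Sriperumbudur and Szab\'o~\cite{SS} bound this error by bounded differences, symmetrization and Dudley's integral. The more elementary argument of~\cite{RR,SuS} applies Hoeffding's inequality on a net, bounds a random Lipschitz constant on a second event, and balances the two by choosing the mesh. With noise, the termwise Lipschitz bound for $G/k$ has order $T(1+\sigma)$. This puts a factor $1+\sigma$ inside the logarithm in~\eqref{eq:rates}, and removing it takes a further estimate. Our argument has no frequency net and no derivative estimate, and it treats sampling and noise in one computation.

Both ideas behind it are classical. Salem and Zygmund~\cite{SZ} (see also~\cite{Kahane}) bound a random trigonometric polynomial by integrating its exponential moments, using Bernstein's derivative inequality to relate the integral to the maximum. Passing from pointwise moments to suprema by Cauchy's formula is standard for random analytic functions; see, for example,~\cite{Shirai}. Our contribution is to combine the two for the noisy matched filter. In the second stage, Lemma~\ref{lem:cosamp} is, up to constants, the guarantee of Needell and Tropp~\cite{NT}, proved along the lines of Foucart~\cite{Foucart}. Lemma~\ref{lem:rip} is the usual covering argument~\cite{BDDW,Vershynin}.

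\section{Mathematical model and Algorithm}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. For an index set $U$, the matrix $B_U$ consists of the columns of $B$ in $U$, and $w_U$ is the vector $w$ with its entries outside $U$ set to zero. The map $H_s$ keeps $s$ entries of largest magnitude and zeroes the rest. We put $\sinc w=(\sin w)/w$, an entire function with $\sinc 0=1$. Constants are not optimized.

The observations are
\begin{equation}\label{eq:model}
y=\exp(iDBx)+e,\qquad e\sim\mathcal N(0,\sigma^2I).
\end{equation}
Here $x\in\R^n$ is fixed and $s$-sparse with $1\le s\le n/2$, $B\in\R^{q\times n}$, and $D\in\R^{kq\times q}$ stacks diagonal matrices $D^1,\dots,D^k$. The objects $B$, $D$ and $e$ are independent. Circular complex Gaussian noise is covered by the same proof. Algorithm~\ref{alg} is MF-Sparse with the CoSaMP iteration written out. Ties are broken arbitrarily.

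\begin{algorithm}[ht]
\caption{\textsc{MF-Sparse}~\cite{SH}}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} $y$, $D$, $B$, search interval $\Omega$, sparsity $s$, number of iterations $j$
\State \textbf{Stage 1: Tone estimation}
\For{$l=1,\dots,q$}
\State $t_r\gets D^r_{ll}$ and $u_r\gets y_{(r-1)q+l}$ for $r=1,\dots,k$
\State $\widehat z_l\gets\argmax_{v\in\Omega}\big|\sum_r u_r\exp(-ivt_r)\big|$
\EndFor
\State \textbf{Stage 2: Sparse recovery}
\State $a\gets0$
\For{$j$ iterations}
\State $p\gets H_{2s}\big(B^\top(\widehat z-Ba)\big)$ and $S\gets\supp a\cup\supp p$
\State $b\gets\argmin_{\supp w\subseteq S}\|\widehat z-Bw\|$
\State $a\gets H_s(b)$
\EndFor
\State \textbf{Output:} $\widehat x\gets a$
\end{algorithmic}
\end{algorithm}

\subsection{Line spectral estimation}

In this subsection $z$ stands for a single entry of $Bx$. We use Hoeffding's lemma~\cite{Hoeffding}: a real random variable with $|Y|\le M$ satisfies $\E\exp(Y-\E Y)\le\exp(M^2/2)$.

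\begin{lemma}\label{lem:tone}
Let $z\in\Omega=[-\omega,\omega]$ and $u_r=\exp(izt_r)+h_r$ for $r=1,\dots,k$, where the $t_r$ are uniform on $[-T,T]$, the $h_r$ are $\mathcal N(0,\sigma^2)$, and all are independent. Put $F(v)=\sum_r u_r\exp(-ivt_r)$. Except with probability at most
\begin{equation}\label{eq:fail}
4(1+2\omega T)\exp\Big(-\frac{k}{128(1+\sigma^2)}\Big),
\end{equation}
every maximizer of $|F|$ on $\Omega$ lies within $4/T$ of $z$.
\end{lemma}

\begin{proof}
For $w\in\C$ we have $\E F(w)=k\sinc(T(w-z))$, so $G=F-\E F$ is entire. Let $\Gamma\subset\C$ be the curve of points at distance $1/(2T)$ from $\Omega$. Its length is $4\omega+\pi/T$. For any $\lambda\in\C$, Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
\max_{v\in\Omega}\exp(\re\lambda G(v))
=\max_{v\in\Omega}\bigg|\frac1{2\pi i}\oint_\Gamma\frac{\exp(\lambda G(w))}{w-v}\,dw\bigg|
\le\frac T\pi\oint_\Gamma\exp(\re\lambda G(w))\,|dw|.
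\end{equation}
Fix $w\in\Gamma$. Then $|\exp(-iwt_r)|\le\exp(1/2)<2$. The $r$th summand of $\re\lambda F(w)$ is therefore a function of $t_r$ bounded by $2|\lambda|$, plus a term which, given $t_r$, is centered Gaussian with variance at most $4\sigma^2|\lambda|^2$. Averaging over the noise and then applying Hoeffding's lemma to each summand gives $\E\exp(\re\lambda G(w))\le\exp(2k(1+\sigma^2)|\lambda|^2)$. Taking expectations in~\eqref{eq:cauchy}, we obtain
\begin{equation}\label{eq:mgf}
\E\max_{v\in\Omega}\exp(\re\lambda G(v))\le(1+2\omega T)\exp\big(2k(1+\sigma^2)|\lambda|^2\big).
\end{equation}

Let $\mu=1/(16(1+\sigma^2))$. If $|G(v)|\ge3k/8$, then $\re\lambda G(v)\ge\mu|G(v)|/\sqrt2\ge\mu k/4$ for one of the four values $\lambda=\pm\mu,\pm i\mu$. By~\eqref{eq:mgf} and Markov's inequality, $|G|<3k/8$ throughout $\Omega$, except with probability at most~\eqref{eq:fail}. On this event, every $v\in\Omega$ with $|v-z|\ge4/T$ satisfies
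\[
|F(v)|<\frac k4+\frac{3k}8=k-\frac{3k}8<\re F(z)\le|F(z)|.\qedhere
\]
\end{proof}

The first stage is also described in~\cite{SH} as minimizing $\sum_r|u_r-\exp(ivt_r)|^2$. That rule maximizes $\re F$, and the last display covers it too.

\subsection{Sparse recovery}

The only property of $B$ that we need is the restricted isometry condition
\begin{equation}\label{eq:rip}
\|B_U^\top B_U-I\|\le\tfrac19\qquad\text{whenever }|U|\le4s.
\end{equation}
It implies $\|B_U\|\le2$ for these sets $U$.

\begin{lemma}\label{lem:cosamp}
If~\eqref{eq:rip} holds and $\|\widehat z-Bx\|\le\eta$, then $j$ iterations of Stage 2 give $\|x-\widehat x\|\le2^{-j}\|x\|+27\eta$.
\end{lemma}

\begin{proof}
Write $g(w)=B^\top(\widehat z-Bw)=B^\top B(x-w)+B^\top(\widehat z-Bx)$. By~\eqref{eq:rip},
\begin{equation}\label{eq:proxy}
\|x-w-g(w)_U\|\le\tfrac19\|x-w\|+2\eta\qquad\text{if }\supp(x-w)\subseteq U,\ |U|\le4s.
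\end{equation}
Consider one iteration. First take $w=a$ and $U=\supp(x-a)\cup\supp p$. The vector $p$ is a best $2s$-sparse approximation of $g(a)_U$, so it is at least as close to $g(a)_U$ as $x-a$ is. Since $a+p$ vanishes outside $S$,
\[
\|(x-b)_{S^c}\|=\|x_{S^c}\|\le\|x-a-p\|\le2\|x-a-g(a)_U\|\le\tfrac29\|x-a\|+4\eta.
\]
Next take $w=b$ and $U=S\cup\supp x$. The normal equations say that $g(b)_S=0$, so~\eqref{eq:proxy} gives $\|(x-b)_S\|\le\frac19\|x-b\|+2\eta$. Adding the two bounds yields $\frac89\|x-b\|\le\frac29\|x-a\|+6\eta$. Finally, $H_s(b)$ is at least as close to $b$ as $x$ is, so
\[
\|x-H_s(b)\|\le2\|x-b\|\le\tfrac12\|x-a\|+\tfrac{27}2\eta.
\]
Iterating from $a=0$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:rip}
If $B$ has i.i.d.\ $\mathcal N(0,1/q)$ entries and $q\ge10^5s\log(n/s)$, then~\eqref{eq:rip} fails with probability at most $\frac12\exp(-q/10^4)$.
\end{lemma}

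\begin{proof}
It suffices to consider $|U|=d:=\min(4s,n)$. We use two textbook facts. There is a set of at most $9^d$ unit vectors $w\in\R^d$ such that $\|M\|\le2\max_w|w^\top Mw|$ for every symmetric $M$~\cite[Lemmas 5.2 and 5.4]{Vershynin}. Also, $\PP(|\chi^2_q/q-1|\ge\tau)\le2\exp(-q\tau^2/8)$ for $0<\tau<1$~\cite[Chapter 2]{Wainwright}. Each $q\|B_Uw\|^2$ has the $\chi^2_q$ law. Taking $\tau=1/18$ and using $n/s\ge2$, we bound the failure probability by
\[
2\binom nd9^d\exp\Big(-\frac q{2592}\Big)
\le2\Big(\frac{25n}s\Big)^{4s}\exp\Big(-\frac q{2592}\Big)
\le\frac12\Big(\frac ns\Big)^{26s}\exp\Big(-\frac q{2592}\Big).
\]
This is at most $\frac12\exp(-q/10^4)$.
\end{proof}

\begin{theorem}[Sample complexity of MF-Sparse]\label{thm:main}
Let $x$ be $s$-sparse with $\|x\|\le R$, and let $\varepsilon>0$ and $0<\delta<1$. Let the diagonal entries of $D^1,\dots,D^k$ be i.i.d.\ uniform on $[-T,T]$ with $T=\sqrt q/\varepsilon$, and take $m=kq$ features, where
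\[
k\ge384\,(1+\sigma^2)\log\frac{Rq}{\varepsilon\delta},\qquad q\ge10^5\,s\log\frac ns.
\]
Run MF-Sparse with $\Omega=[-2R,2R]$ and $j\ge\log_2(R/\varepsilon)$. Then
\[
\|x-\widehat x\|\le109\,\varepsilon
\]
holds with probability exceeding
\begin{enumerate}
\item[(i)] $1-\delta/2$, for every fixed $B$ satisfying~\eqref{eq:rip};
\item[(ii)] $1-\delta$, if $B$ has i.i.d.\ $\mathcal N(0,1/q)$ entries and $\delta\ge\exp(-q/10^4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $B$ satisfying~\eqref{eq:rip} and put $z=Bx$. Then $\|z\|\le2R$, so every $z_l$ lies in $\Omega$. By Lemma~\ref{lem:cosamp}, it is enough to show that $\|\widehat z-z\|\le4\varepsilon$. This is automatic if $\varepsilon\ge R\sqrt q$, because $|\widehat z_l-z_l|\le4R$. Otherwise $RT\ge1$ and $N:=Rq/(\varepsilon\delta)\ge\sqrt q$. Lemma~\ref{lem:tone} then gives $|\widehat z_l-z_l|\le4\varepsilon/\sqrt q$ for all $l$, except with probability at most
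\[
\frac{4q(1+4RT)}{N^3}\le\frac{20qRT}{N^3}=\frac{20\delta\sqrt q}{N^2}\le\frac{20\delta}{\sqrt q}<\frac\delta2.
\]
This proves (i). Together with Lemma~\ref{lem:rip}, it gives (ii).
\end{proof}

Part (ii) includes every $\delta\ge(s/n)^{10s}$. It includes any prescribed $\delta$ once the constant $10^5$ in the bound on $q$ is replaced by $\max\{10^5,10^4\log_2(1/\delta)\}$. The proof of the main theorem is now complete, and nothing below is needed for it.

\paragraph{Real sine features.}
For $y=\sin(DBx)+e$ with real noise, Soltani and Hegde propose to minimize $\sum_r(u_r-\sin vt_r)^2$ over $v\in\Omega$, and they study this rule only numerically. The same contour handles it. With $z\in\Omega$ again a single frequency, the rule maximizes
\[
F(v)=\sum_r\big(2h_rd_r(v)-d_r(v)^2\big),\qquad d_r(v)=\sin vt_r-\sin zt_r.
\]
Here $F(z)=0$, and
\[
-\E F(v)/k=1-\tfrac12\sinc(2Tv)-\tfrac12\sinc(2Tz)-\sinc(T(v-z))+\sinc(T(v+z)).
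\]
If $T|v-z|\ge12$, then $\max(|2Tv|,|2Tz|)\ge12$. Since $\sinc\ge-\frac14$ on $\R$, the right side is at least $1-\frac12-\frac1{24}-\frac1{12}-\frac14=\frac18$. An error of $12/T$ or more thus forces $\max_\Omega G\ge k/8$, where $G=F-\E F$. On $\Gamma$ we have $|d_r|\le3$, so the proof of~\eqref{eq:mgf} applies with $41$ in place of $2$ in the exponent. Taking $\lambda=1/(656(1+\sigma^2))$ bounds the probability of such an error by
\[
(1+2\omega T)\exp\Big(-\frac{k}{10496(1+\sigma^2)}\Big).
\]
Hence Theorem~\ref{thm:main} holds for sine features, with $384$ and $109$ replaced by $31488$ and $325$.

\section{The range of the failure probability}\label{sec:range}

Increasing $k$ cannot repair a bad draw of $B$. The following example shows that the condition on $\delta$ in Theorem~\ref{thm:main}(ii) is necessary, up to the constant in the exponent.

Let $K$ be the set of $q\times n$ matrices $B_0$ with $\|B_0w\|\le2\|w\|$ for all $3s$-sparse $w$. Let $\kappa$ be its probability under i.i.d.\ $\mathcal N(0,1/q)$ entries. Then $\kappa>0$ always, and $\kappa\ge1/2$ for $q$ as in Lemma~\ref{lem:rip}.

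\begin{proposition}
Let $B$ have i.i.d.\ $\mathcal N(0,1/q)$ entries, and let $\sigma=0$, $k\ge3$, $x=(R,0,\dots,0)$ and $\Omega=[-cR,cR]$ with $c>0$. For any $T>0$ and any number of iterations,
\[
\PP\big(\|x-\widehat x\|>R/2\big)\ge\kappa\exp\big(-2(c+10)^2q\big).
\]
\end{proposition}

\begin{proof}
Put $L=2c+18$. Consider the event that $B$ arises from some $B_0\in K$ by adding $L$ to the $(1,1)$ entry. That entry of $B_0$ has magnitude at most $2$. Comparing Gaussian densities shows that the event has probability at least $\kappa\exp(-q(L+2)^2/2)$, which is the claimed bound. Fix such a $B$ and put $z=Bx$.

If $z_l\in\Omega$, then $\widehat z_l=z_l$ almost surely. Indeed, $|F|\le k=F(z_l)$, and equality at another frequency would make $(t_3-t_1)/(t_2-t_1)$ rational. It follows that $|\widehat z_l|\le\min(|z_l|,cR)$ for every $l$, and so
\[
\|\widehat z\|\le cR+\|B_0x\|\le(c+2)R.
\]
Suppose that $\|x-\widehat x\|\le R/2$. Then $\widehat x\ne0$, so $\widehat x=H_s(b)$ for the last least-squares vector $b$, which is $3s$-sparse. Thus $b_1\ge R/2$ and $\|b\|\le\sqrt3\,\|\widehat x\|\le3R$. Consequently
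\[
\|Bb\|\ge Lb_1-\|B_0b\|\ge(c+3)R>\|\widehat z\|.
\]
This is impossible, because $Bb$ is an orthogonal projection of $\widehat z$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{RR} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' in \emph{Proc. NIPS}, 2007.

\bibitem{SH} M. Soltani and C. Hegde, ``Stable recovery of sparse vectors from random sinusoidal feature maps,'' arXiv:1701.06607, 2017.

\bibitem{NT} D. Needell and J. A. Tropp, ``CoSaMP: Iterative signal recovery from incomplete and inaccurate samples,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~26, pp.~301--321, 2009.

\bibitem{ERW} A. Eftekhari, J. Romberg, and M. B. Wakin, ``Matched filtering from limited frequency samples,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, 2013. arXiv:1101.2713.

\bibitem{SH2} M. Soltani and C. Hegde, ``Demixing structured superposition signals from periodic and aperiodic nonlinear observations,'' arXiv:1708.02999, 2017.

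\bibitem{SS} B. K. Sriperumbudur and Z. Szab\'o, ``Optimal rates for random Fourier features,'' in \emph{Proc. NIPS}, 2015. arXiv:1506.02155.

\bibitem{SuS} D. J. Sutherland and J. Schneider, ``On the error of random Fourier features,'' in \emph{Proc. UAI}, 2015. arXiv:1506.02785.

\bibitem{SZ} R. Salem and A. Zygmund, ``Some properties of trigonometric series whose terms have random signs,'' \emph{Acta Math.}, vol.~91, pp.~245--301, 1954.

\bibitem{Kahane} J.-P. Kahane, \emph{Some Random Series of Functions}, 2nd ed., Cambridge University Press, 1985.

\bibitem{Shirai} T. Shirai, ``Limit theorems for random analytic functions and their zeros,'' \emph{RIMS K\^oky\^uroku Bessatsu}, vol.~B34, pp.~335--359, 2012.

\bibitem{Foucart} S. Foucart, ``Sparse recovery algorithms: Sufficient conditions in terms of restricted isometry constants,'' in \emph{Approximation Theory XIII: San Antonio 2010}, Springer, 2012.

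\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, pp.~253--263, 2008.

\bibitem{Vershynin} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012. arXiv:1011.3027.

\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{Wainwright} M. J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}, Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
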